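# WAVELET EXPANSIONS CAN DIVERGE ALMOST EVERYWHERE: A SHARP DECAY CONDITION FOR WAVELET ALGORITHMS IDENTIFYING HAMMERSTEIN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a band-limited orthonormal multiresolution wavelet for which the expansion of a continuous, square integrable function diverges almost everywhere. The wavelet and its scaling function can be made $O(\omega(|x|))$ for any decreasing, doubling, non-integrable majorant $\omega$. Among decreasing doubling majorants, the classical integrability condition for almost everywhere convergence is therefore necessary as well as sufficient. We also prove that, for every multiresolution analysis on the line, the expansion converges almost everywhere if the expanded function has logarithmic Sobolev smoothness of order greater than one. Both results are applied to wavelet identification of Hammerstein systems with i.i.d. input.

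**Key Words.** Hammerstein system, non-parametric identification, wavelet expansion, almost everywhere divergence.

## 1. INTRODUCTION

A Hammerstein system passes its input through a static nonlinearity and then through a linear filter. Orthogonal series algorithms recover the nonlinearity without a parametric model, see Greblicki [5], Greblicki and Pawlak [6] and, for wavelets, Pawlak and Hasiewicz [17]. Greblicki and Śliwiński [7] treated the trigonometric, Legendre, Laguerre, Hermite and Daubechies algorithms together. They reduced convergence of an algorithm to convergence of two deterministic expansions, with the aim of requiring only square integrability of the nonlinearity.

One must therefore know which expansions converge almost everywhere (a.e.) for all square integrable functions. For the trigonometric series this is Carleson's theorem [3], and for the classical polynomials see Pollard [18] and Muckenhoupt [15]. For wavelets, [7] relies on Kelly, Kon and Raphael [14]. Their theorem gives a.e. convergence if the scaling function is bounded by an integrable, decreasing function of $|x|$. The results of Walter [20], Tao [19] and Zayed [21] also restrict the decay or the form of the wavelet.

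The Shannon wavelet has no such majorant, yet its expansions converge a.e. One might thus expect the multiresolution structure alone to suffice. The divergence results known to us concern null sets (Esser and Jaffard [4], Bayart [1]) or rearranged series (Olevskii [16], Karagulyan and Melkumyan [12]). We know of no earlier orthonormal wavelet expansion of an $L^2$ function which, summed level by level, diverges on a set of positive measure.

We show that a.e. divergence does occur, even for a continuous function and a band-limited wavelet (Theorem 1). Among decreasing doubling majorants, the condition of [14] is exactly the right one (Theorem 2). For example, decay like $1/(|x|\log^{1+\varepsilon}|x|)$ guarantees convergence, and decay like $1/(|x|\log|x|)$ does not. In contrast, logarithmic smoothness of the expanded function gives a.e. convergence for every scaling function (Theorem 3).

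The counterexample comes from cutting small holes in the spectrum of a Meyer scaling function. The holes delay the level at which chosen frequencies enter the expansion, so the natural order of levels imitates a rearranged trigonometric series. Divergence of such series is due to Kolmogorov, Zahorski, Ulyanov and Olevskii [13, 16], and Lemma 7 is a version of the classical tree argument, see also [11]. Band-limited wavelets that are irregular at frequency zero appear in [2].

Lemma 4 uses the Kolmogorov–Seliverstov–Plessner method. Theorem 3 combines Jessen's dyadic Riemann sums [10] with the methods of Rademacher–Menshov and Tandori [13]. Martingales of a different kind were used to characterize low-pass filters by Gundy [8].

## 2. THE IDENTIFIED SYSTEM

The input $U_n$ and the output $Y_n$ are related by
$$Y_n=\sum_{i=1}^\infty k_i\,m(U_{n-i})+Z_n,\qquad \sum_i|k_i|<\infty .$$
This covers every stable state-space subsystem, for which $k_i=c^TA^{i-1}b$.

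The $U_n$ are i.i.d. with density $f$. We assume that $\mathrm Em^2(U_0)<\infty$ and that $f$ and $m^2f$ are bounded. The noise is stationary and independent of the input. It has zero mean and finite variance, and its sample mean tends to zero in mean square.

The function to be recovered is
$$\mu(u)=\mathrm E\{Y_{n+1}\mid U_n=u\}=\alpha m(u)+\beta,$$
where $\alpha=k_1$ and $\beta=\mathrm Em(U_0)\sum_{i\ge2}k_i$. We put $g=\mu f$. Both $f$ and $g$ belong to $L^2=L^2(\mathbb R)$.

## 3. WAVELET ALGORITHM

Write $e(t)=e^{2\pi\mathrm it}$ and $\tilde\rho(\xi)=\int\rho(x)e(-\xi x)\,dx$. A *scaling function* is a function $\varphi\in L^2$ whose integer translates are orthonormal and generate a dyadic multiresolution analysis. By [9, Ch. 7, Theorem 5.2], this is equivalent to the following a.e. conditions on $\Phi=\tilde\varphi$:
$$\sum_{l\in\mathbb Z}|\Phi(\xi+l)|^2=1,\tag{1}$$
$$\Phi(2\xi)=h(\xi)\Phi(\xi)\quad\text{for some 1-periodic }h,\tag{2}$$
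$$|\Phi(2^{-j}\xi)|\to1\quad\text{as }j\to\infty.\tag{3}$$
Then $|h(\xi)|^2+|h(\xi+\frac12)|^2=1$, and the wavelet $\psi$ is given by
$$\tilde\psi(2\xi)=e(-\xi)\,\overline{h(\xi+\tfrac12)}\,\Phi(\xi).$$

For $j\ge0$ let
$$K_j(u,v)=2^j\sum_k\varphi(2^ju-k)\overline{\varphi(2^jv-k)},\qquad P_j\rho(u)=\int K_j(u,v)\rho(v)\,dv.$$
Thus $P_j\rho$ is the partial sum of the wavelet series of $\rho$ over all levels below $j$. The $P_j$ are orthogonal projections, $P_jP_{j'}=P_{\min(j,j')}$, and $P_j\rho\to\rho$ in $L^2$.

The wavelet algorithm is $\hat\mu_n=\hat g_n/\hat f_n$, where
$$\hat g_n(u)=\frac1n\sum_{i=1}^nY_{i+1}K_{q(n)}(u,U_i),\qquad \hat f_n(u)=\frac1n\sum_{i=1}^nK_{q(n)}(u,U_i).$$
As in [7], we take
$$q(n)\to\infty,\qquad 2^{2q(n)}/n\to0.\tag{4}$$
The next lemma, proved in Appendix B, extends the reduction of [7] to all scaling functions.

**Lemma 1** *Let (4) hold. At almost every $u$ at which $P_jf(u)\to f(u)$,*
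$$\hat f_n(u)\to f(u)\quad\text{and}\quad\hat g_n(u)-P_{q(n)}g(u)\to0\quad\text{in probability.}$$

To study $P_j$, define
$$\Theta_j(\lambda,x)=\overline{\Phi(2^{-j}\lambda)}\sum_l\Phi(2^{-j}\lambda+l)\,e(2^jlx).$$
For a.e. $\lambda$, this function of $x$ has period $2^{-j}$, and its norm in $L^2[0,1]$ is at most one. If $\rho\in L^2$ and $\tilde\rho\in L^1$, then a.e.
$$P_j\rho(x)=\int\tilde\rho(\lambda)\,e(\lambda x)\,\Theta_j(\lambda,x)\,d\lambda.\tag{5}$$

Indeed, the Fourier transform of $P_j\rho$ is
$$\Phi(2^{-j}\xi)\sum_l\overline{\Phi(2^{-j}\xi-l)}\,\tilde\rho(\xi-2^jl).$$
This series converges in $L^2$ by (1), the Cauchy–Schwarz inequality and dominated convergence. We invert it term by term. Minkowski's inequality and dominated convergence then give (5) in $L^2$ of any unit interval.

## 4. DIVERGENCE OF THE EXPANSION

A *gauge* is a non-increasing function $\omega:[0,\infty)\to(0,\infty)$ which tends to zero and satisfies the doubling condition $\omega(x)\le\gamma\,\omega(2x)$ for some $\gamma$. A gauge decays at most polynomially, so Schwartz functions are $O(\omega(|x|))$.

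In this section $\omega$ is a gauge with
$$\int_0^\infty\omega(x)\,dx=\infty.\tag{6}$$
We first show that (6) allows a hole to be cut in a spectrum at an arbitrarily small cost in decay.

**Lemma 2** *Let $O$ be a neighbourhood of a point $\lambda$, and let $\delta>0$. Let finitely many smooth functions $H$ on $\mathbb R\times[0,1]$ be given, with $H(\xi,0)=0$. There is $\eta\in C_c^\infty(O)$, with $0\le\eta\le1$ and $\eta=1$ near $\lambda$, such that for each $H$ and all $x$*
$$\Big|\int H(\xi,\eta(\xi))\,e(x\xi)\,d\xi\Big|\le\delta\,\omega(|x|).$$

**Proof.** Put $\omega_k=\omega(2^k)$. Since $\omega_k\to0$,
$$\sum_{k\ge0}2^{k+1}(\omega_k-\omega_{k+1})\ge\sum_{k\ge0}2^k\omega_k=\infty.$$
Take $k_0\ge0$ with $[\lambda-2^{-k_0},\lambda+2^{-k_0}]\subset O$. For any $\delta'>0$ there are finitely many numbers $a_k$, $k\ge k_0$, with
$$0\le a_k\le\delta'2^k(\omega_k-\omega_{k+1}),\qquad\sum_k a_k=1.$$
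Fix $\sigma\in C_c^\infty(-1,1)$ with $0\le\sigma\le1$ and $\sigma=1$ on $[-\frac12,\frac12]$. Let
$$\sigma_k(\xi)=\sigma(2^k(\xi-\lambda)),\qquad\eta=\sum_k a_k\sigma_k,\qquad A_k=\sum_{k'<k}a_{k'}.$$

On the support of $\sigma_k$ all the earlier $\sigma_{k'}$ equal one. Telescoping therefore gives
$$H(\xi,\eta(\xi))=\sum_k\big[H(\xi,A_k+a_k\sigma_k(\xi))-H(\xi,A_k)\big]=\sum_k a_kH_k(2^k(\xi-\lambda)),$$
where
$$H_k(t)=\sigma(t)\int_0^1\partial_2H(\lambda+2^{-k}t,\,A_k+sa_k\sigma(t))\,ds.$$
The $H_k$ are supported in $[-1,1]$. Their derivatives of any fixed order are bounded uniformly in $k$ and $\delta'$.

Choose an integer $p$ with $2^p>\gamma$. Integration by parts bounds the integral in the lemma by
$$C\delta'\sum_{k\ge0}(\omega_k-\omega_{k+1})\min\{1,(2^k/|x|)^p\}.$$
The terms with $2^k\ge|x|$ telescope to at most $\omega(|x|)$. If $2^r\le|x|/2^k<2^{r+1}$ with $r\ge0$, the $k$th term is at most $\gamma^{r+1}2^{-rp}\omega(|x|)$, and these bounds are summable in $r$. The total is at most $C'\delta'\omega(|x|)$, and we take $\delta'$ small. ■

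We next describe a family of scaling functions. Let $\theta:\mathbb R\to[0,\pi/2]$ be measurable and even, with $\theta(\xi)=\pi/2$ for $|\xi|\ge1$. Suppose that
$$\theta(\xi)+\theta(1-\xi)=\pi/2\quad\text{for }0\le\xi\le1,\tag{7}$$
$$\text{for each }\xi,\quad\theta(\xi)=0\ \text{ or }\ \theta(2\xi)=\pi/2.\tag{8}$$
Put $\Phi=\cos\theta$. Then (7) gives (1).

Condition (2) holds with $h$ the 1-periodic extension of $\Phi(2\xi)$, $|\xi|\le\frac12$. For $|\xi|\le\frac12$ this is immediate from (8). For $\frac12<\xi<1$ we need $\Phi(2-2\xi)\Phi(\xi)=0$, which follows from (8) at $1-\xi$ and from (7). The remaining cases follow from evenness and the support of $\Phi$.

Hence $\Phi$ defines a real, even scaling function whenever (3) holds. Since $h,\Phi\ge0$, its wavelet satisfies
$$e(\xi)\tilde\psi(2\xi)=\big(\Phi^2(\xi)-\Phi^2(2\xi)\big)^{1/2}=\cos\theta(\xi)+\sin\theta(2\xi)-1.\tag{9}$$
The last equality is checked separately in the two cases of (8).

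Fix a smooth even $\theta_0:\mathbb R\to[0,\pi/2]$ which satisfies (7), vanishes on $[0,0.4]$ and equals $\pi/2$ on $[0.6,\infty)$. It satisfies (8) and (3), and defines a Meyer pair $\varphi_0,\psi_0$ of Schwartz functions. Let $D=(0.30,0.32)$.

**Lemma 3** *Let $D_1,D_2,\dots$ be disjoint open subintervals of $D$. Let $\lambda_i\in D_i$, let $d_i$ be positive integers, and let $\varepsilon>0$. There is a scaling function of the above form such that*
$$|\varphi(x)-\varphi_0(x)|+|\psi(x)-\psi_0(x)|\le\varepsilon\,\omega(|x|)\tag{10}$$
*and, for every $i$ and all $\xi$ in a neighbourhood of $\lambda_i$,*
$$\Phi(2^{-j}\xi)=\begin{cases}0,&0\le j<d_i,\\ 1,&j\ge d_i.\end{cases}\tag{11}$$

**Proof.** For each $i$ take functions $\eta_{ij}\in C_c^\infty(D_i)$, $j=-1,0,\dots,d_i-1$, with values in $[0,1]$ and equal to one near $\lambda_i$. Choose them successively in $j$, so that each equals one on the support of the next. For $0\le\xi\le\frac12$ put
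$$\theta(\xi)=\theta_0(\xi)+\sum_i\sum_{j=0}^{d_i-1}\Big[\frac\pi2\,\eta_{ij}(2^j\xi)-\theta_0(\xi)\,\eta_{i,-1}\big(2^j(1-2\xi)\big)\Big].$$
Extend $\theta$ by (7), by evenness, and by $\pi/2$ outside $[-1,1]$.

The added terms are supported in the intervals $2^{-j}D_i\subset(0,0.32)$ and $\frac12-2^{-j-1}D_i\subset(0.34,0.5)$. These are pairwise disjoint, so $0\le\theta\le\pi/2$ and (11) holds. The dyadic multiples of any $\xi>0$ meet at most one $D_i$. Hence $\theta(2^{-j}\xi)=0$ for large $j$, which gives (3).

To verify (8), it suffices to consider $\xi\in[0,\frac12]$ with $\theta(\xi)\neq0$.

* Let $\xi\le0.4$. Then $\eta_{ij}(2^j\xi)\ne0$ for some $i$ and some $j\ge0$. If $j\ge1$, then $\eta_{i,j-1}(2^j\xi)=1$, so $\theta(2\xi)=\pi/2$. If $j=0$, then $1-2\xi$ lies in $(0.36,0.4)$, where $\theta$ vanishes, and (7) gives $\theta(2\xi)=\pi/2$.
* Let $\xi>0.4$. If $\theta(1-2\xi)\ne0$, then $\eta_{ij}(2^j(1-2\xi))\neq0$ for some $i$ and some $j\ge0$. Then $\eta_{i,-1}(2^j(1-2\xi))=1$, which forces $\theta(\xi)=0$, a contradiction. So $\theta(1-2\xi)=0$ and $\theta(2\xi)=\pi/2$.

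It remains to obtain (10). The function $e^{\mathrm i\theta}-e^{\mathrm i\theta_0}$ is a sum of pieces supported in the disjoint intervals
$$\pm2^{-j}D_i,\qquad\pm(1-2^{-j}D_i),\qquad\pm(\tfrac12\pm2^{-j-1}D_i),\qquad0\le j<d_i.$$
Parametrize such an interval affinely by $\lambda\in D_i$. The piece becomes $H(\lambda,\eta(\lambda))$, where $\eta$ is $\eta_{ij}$ or $\eta_{i,-1}$. Here $H$ is smooth, does not depend on the choice of the cutoffs, and satisfies $H(\lambda,0)=0$.

Each cutoff occurs in finitely many pieces. By the doubling condition, the affine change of variable alters a bound of the form $\delta\omega(|x|)$ only by a constant depending on $j$. We can therefore choose the cutoffs by Lemma 2 so that the inverse Fourier transforms of the pieces with index $i$ have total modulus at most $2^{-i}\delta\omega(|x|)$.

The inverse transform of $e^{\mathrm i\theta}-e^{\mathrm i\theta_0}$ is then bounded by $\delta\omega(|x|)$. Since $\theta$ and $\theta_0$ are even, its real part is $\varphi-\varphi_0$, and its imaginary part $\zeta$ is the inverse transform of $\sin\theta-\sin\theta_0$. By (9),
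$$(\psi-\psi_0)(x+\tfrac12)=2(\varphi-\varphi_0)(2x)+\zeta(x).$$
Finally, $\omega(|x-\frac12|)\le C\omega(|x|)$, so (10) holds for small $\delta$. ■

Our main result is the following.

**Theorem 1** *Let $\omega$ be a non-integrable gauge and let $\varepsilon>0$. There is a real, even scaling function $\varphi$, with spectrum in $[-1,1]$, which together with its wavelet satisfies (10) and has the following property. For every real $\chi\in L^2$ with $\tilde\chi\in L^1$ there is a real continuous function $w$, $|w|\le1$, such that*
$$\limsup_{j\to\infty}|P_j(w\chi)(x)|=\infty$$
*at almost every $x$ with $\chi(x)\ne0$.*

With $\chi(x)=e^{-x^2}$ we obtain a continuous function whose expansion diverges a.e. on the line. With $\chi\in C_c^\infty$ the function has compact support.

**Proof.** Take disjoint open intervals $D^{(N)}\subset D$, $N=1,2,\dots$. Apply Lemma 7 of Appendix A to each pair $N,D^{(N)}$. This gives trigonometric sums $t_{N,1},\dots,t_{N,M_N}$ with disjoint finite sets of frequencies. All these frequencies have pairwise disjoint neighbourhoods in $D$. Apply Lemma 3 to them, assigning $d_i=\nu$ to each frequency of $t_{N,\nu}$. This defines $\varphi$.

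For this $\varphi$, the functions $P_j\rho$ are band-limited, so (5) holds at every $x$ and $\rho\mapsto P_j\rho(x)$ is continuous on $L^2$. Moreover $|\Theta_j|\le2$. We have $\Theta_j(\lambda,\cdot)=0$ if $\Phi(2^{-j}\lambda)=0$, and $\Theta_j(\lambda,\cdot)=1$ if $\Phi(2^{-j}\lambda)=1$.

Let $\chi_J(x)=\chi(x)e(\pm2^J\lambda_ix)$. Dominated convergence in (5) gives three limits, each uniform in $x$:

(a) $P_j\rho\to\rho$ as $j\to\infty$, if $\rho\in L^2$ and $\tilde\rho\in L^1$;

(b) $P_{J+j}\chi_J-\mathbf 1\{j\ge d_i\}\chi_J\to0$ as $J\to\infty$, for each fixed $j\ge0$;

(c) $P_j\chi_J\to0$ as $J\to\infty$, for each fixed $j$.

For (b), substitute $\lambda=\pm2^J\lambda_i+\xi$ in (5) and use (11). For (c), use the compact support of $\Phi$.

Put
$$w_N(x)=\sum_{\nu=1}^{M_N}t_{N,\nu}(2^{J_N}x),\qquad\mathcal J_N=\{J_N+1,\dots,J_N+M_N\}.$$
By Lemma 7, $|w_N|\le2^{-N}$. Using (a)–(c), choose $J_1<J_2<\cdots$ successively, so large that, uniformly in $x$,
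$$\Big|P_j\Big(\chi\sum_{N'<N}w_{N'}\Big)\Big|\le\|\chi\|_\infty+1\qquad(j\in\mathcal J_N),$$
$$\Big|P_{J_N+j}(\chi w_N)(x)-\chi(x)\sum_{\nu\le j}t_{N,\nu}(2^{J_N}x)\Big|\le1\qquad(1\le j\le M_N),$$
$$|P_j(\chi w_N)|\le2^{-N}\qquad(j\in\mathcal J_1\cup\dots\cup\mathcal J_{N-1}).$$
By Lemma 7 we may also require that the set
$$B_N=\Big\{|x|\le N:\ \max_j\Big|\sum_{\nu\le j}t_{N,\nu}(2^{J_N}x)\Big|\le N\Big\}$$
has measure at most $2N2^{-N}$.

Let $w=\sum_Nw_N$. This series converges uniformly, so $w$ is continuous and $|w|\le1$. Also $\sum_N\chi w_N$ converges in $L^2$, so $P_j$ may be applied term by term at each point. For $x\in[-N,N]\setminus B_N$ the three bounds give
$$\max_{j\in\mathcal J_N}|P_j(w\chi)(x)|\ge N|\chi(x)|-\|\chi\|_\infty-3.$$
By the Borel–Cantelli lemma, almost every $x$ belongs to only finitely many $B_N$. ■

## 5. CONVERGENCE OF THE EXPANSION

Throughout this section $I$ is an interval of length one. We begin with a sufficient condition which is weaker than that of [14].

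**Lemma 4** *If $\sum_k|\varphi(x-k)|\le L$ a.e., then $P_j\rho\to\rho$ a.e. for every $\rho\in L^2$.*

**Proof.** We have $\|\varphi\|_1\le L$, and hence $\int|K_j(x,y)|\,dy\le L^2$. Partition $I$ into finitely many measurable sets $I_j$, and let $v_j$ be supported in $I_j$ with $|v_j|\le1$. Since $P_jP_{j'}=P_{\min(j,j')}$,
$$\Big\|\sum_jP_jv_j\Big\|_2^2\le2\sum_j\sum_{j'\ge j}\int_{I_j}\int_{I_{j'}}|K_j(x,y)|\,dy\,dx\le2L^2.$$
Choose $I_j$ and $v_j$ so that $\sum_j\langle P_j\rho,v_j\rangle=\int_I\max_{j\le J}|P_j\rho|$, and let $J\to\infty$. We get
$$\int_I\sup_j|P_j\rho|\le\sqrt2\,L\|\rho\|_2.$$
Apply this to $\rho-P_J\rho$, which tends to zero in $L^2$. ■

The hypothesis holds if $\varphi=O(\omega(|x|))$ for an integrable gauge. By Bernstein's inequality it also holds for every integrable band-limited $\varphi$. Together with Theorem 1, this proves

**Theorem 2** *For a gauge $\omega$ the following statements are equivalent.*

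1. *$\int_0^\infty\omega<\infty$.*
2. *$P_j\rho\to\rho$ a.e. for every scaling function $\varphi=O(\omega(|x|))$ and every $\rho\in L^2$.*
3. *The same holds for every band-limited scaling function $\varphi=O(\omega(|x|))$ and every continuous, compactly supported $\rho$.*

From now on $\varphi$ is an arbitrary scaling function. The key observation is that the refinement equation makes $\Theta_j$, after normalization, a reverse martingale in $x$.

For 1-periodic $v$ let
$$R_jv(x)=2^{-j}\sum_{k=0}^{2^j-1}v(x+k2^{-j}).$$
The operator $R_j$ retains the frequencies divisible by $2^j$. It is the conditional expectation on the $2^{-j}$-periodic functions, and these $\sigma$-fields decrease with $j$. Writing $\|\cdot\|$ for the norm of $L^2[0,1]$, Doob's inequality gives
$$\big\|\sup_j|R_jv|\big\|\le2\|v\|.\tag{12}$$

Put $p_j(\lambda)=|\Phi(2^{-j}\lambda)|^2$. By (2) and (3), $p_j(\lambda)\uparrow1$ for a.e. $\lambda$. Where $p_j>0$, let
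$$Q_j(\lambda,x)=\frac{\Theta_j(\lambda,x)}{p_j(\lambda)}=\sum_l\frac{\Phi(2^{-j}\lambda+l)}{\Phi(2^{-j}\lambda)}\,e(2^jlx).$$
The operator $R_{j+1}$ keeps the terms with even $l$. By (2), their numerators and denominators have the common factor $h(2^{-j-1}\lambda)$. Cancelling it and using (1), we obtain
$$R_{j+1}Q_j=Q_{j+1},\qquad\|Q_j\|^2=1/p_j,\qquad\|Q_j-1\|^2=1/p_j-1.\tag{13}$$

Fix an integer $s\ge0$. For $r=1,2,\dots$ define
$$\tau_r(\lambda)=\min\{j\ge s:\ p_j(\lambda)>2^{-r}\},\qquad G_r(\lambda,x)=Q_{\tau_r(\lambda)}(\lambda,x),$$
$$b_{rj}(\lambda)=p_j(\lambda)\,\mathbf 1\{2^{-r}<p_j(\lambda)\le2^{1-r}\}.$$
Then (13) gives, for $j\ge s$,
$$\Theta_j=\sum_rb_{rj}\,R_jG_r,\qquad\|G_r(\lambda,\cdot)\|\le2^{r/2}.\tag{14}$$

**Lemma 5** *If $\rho\in L^2$ and $\tilde\rho\in L^1$, then $P_j\rho\to\rho$ a.e.*

**Proof.** By (12) and (14) with $s=0$,
$$\big\|\sup_j|\Theta_j(\lambda,\cdot)|\big\|\le\sum_r2^{2-r/2}<\infty.$$
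By (12) and (13), as $J\to\infty$,
$$\big\|\sup_{j\ge J}|\Theta_j(\lambda,\cdot)-1|\big\|\le1-p_J+2(1/p_J-1)^{1/2}\to0.$$
Now (5), Minkowski's inequality and dominated convergence show that $\sup_{j\ge J}|P_j\rho-\rho|\to0$ in $L^2(I)$. ■

**Lemma 6** *If $\rho\in L^2$ has spectrum in $[-2^s,2^s]$, with $s\ge1$ an integer, then*
$$\big\|\sup_{j\ge0}|P_j\rho|\big\|_{L^2(I)}\le Cs\|\rho\|_2,$$
*where $C$ is an absolute constant.*

**Proof.** The levels $j<s$ contribute at most $\sqrt s\,\|\rho\|_2$. For $j\ge s$ we separate the two occurrences of $x$ in (5) by putting
$$W_j(y,x)=\int\tilde\rho(\lambda)e(\lambda y)\Theta_j(\lambda,x)\,d\lambda.$$
For a.e. $x$ this is a smooth function of $y$, and $P_j\rho(x)=W_j(x,x)$.

By (14) and the positivity of $R_j$,
$$\sup_{j\ge s}|W_j(y,\cdot)|\le\sum_r\sup_jR_jV_r(y,\cdot),$$
where
$$V_r(y,x)=\sup_{j\ge s}\Big|\int b_{rj}(\lambda)\tilde\rho(\lambda)G_r(\lambda,x)e(\lambda y)\,d\lambda\Big|.$$
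For each $\lambda$, the sequence $0,b_{rs},b_{r,s+1},\dots$ has total variation at most $2^{2-r}$, because $p_j$ is monotone. Apply (12) in the variable $x$ and Lemma 8 of Appendix A in the variable $y$. Using (14), we get
$$\big\|\sup_{j\ge s}|W_j|\big\|_{L^2(I\times[0,1])}\le Cs\sum_r2^{-r}2^{r/2}\|\rho\|_2\le C's\|\rho\|_2.\tag{15}$$
The same bound holds for $2^{-s}\partial_yW_j$, since $\|\rho'\|_2\le2\pi2^s\|\rho\|_2$.

To return to the diagonal, split $I$ into intervals $I'$ of length $2^{-s}$. For a.e. $x\in I'$,
$$|W_j(x,x)|^2\le2\cdot2^s\int_{I'}\big(|W_j(y,x)|^2+|2^{-s}\partial_yW_j(y,x)|^2\big)\,dy.$$
Take the supremum over $j\ge s$ and integrate over $x\in I'$. The right side has period $2^{-s}$ in $x$, so $2^s\int_{I'}dx$ may be replaced by $\int_0^1dx$. Summing over $I'$ and using (15) completes the proof. ■

We can now prove

**Theorem 3** *Let $\varphi$ be any scaling function. If, for some $\varepsilon>0$,*
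$$\int|\tilde\rho(\xi)|^2\log^{2+\varepsilon}(2+|\xi|)\,d\xi<\infty,\tag{16}$$
*then $P_j\rho\to\rho$ a.e.*

**Proof.** Write $\rho=\sum_{i\ge0}\rho_i$, where $\rho_0$ has spectrum in $|\xi|\le2$ and $\rho_i$ has spectrum in $2^{2^{i-1}}<|\xi|\le2^{2^i}$. By (16), $\|\rho_i\|_2\le C2^{-i(1+\varepsilon/2)}$.

Lemma 6 with $s=2^i$ shows that $\sum_i\sup_j|P_j\rho_i|$ converges in $L^2(I)$. Hence this series, and likewise $\sum_i|\rho_i|$, is finite a.e. By Lemma 5, $P_j\rho_i\to\rho_i$ a.e. for each $i$. Dominated convergence in $i$ finishes the proof. ■

Condition (16) does not involve the wavelet. It holds in every Sobolev space $H^t$ with $t>0$. In particular, it holds for integrable functions of bounded variation and for compactly supported Hölder functions.

## 6. PARTICULAR ALGORITHMS

In this section the system satisfies the assumptions of Section 2, and (4) holds. Lemma 1, combined with Lemma 4 and with Theorem 3, gives two corollaries.

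**Corollary 1** *If $\sum_k|\varphi(x-k)|$ is bounded, then $\hat\mu_n(u)\to\mu(u)$ in probability at almost every $u$ with $f(u)>0$.*

**Corollary 2** *If $f$ and $mf$ satisfy (16), the same conclusion holds for every scaling function.*

The decay condition in the first corollary and the smoothness condition in the second cannot both be dropped.

**Corollary 3** *Let $\omega$ be a non-integrable gauge. Let the input be uniform on $[0,1]$, let $\alpha\ne0$, and let $q(n)$ take all sufficiently large integer values. There are a band-limited scaling function $\varphi=O(\omega(|x|))$ and a continuous characteristic $m$ such that, for almost every $u\in(0,1)$, $|\hat\mu_n(u)|\to\infty$ in probability along a subsequence depending on $u$.*

**Proof.** Take a smooth $\chi$ which is positive on $(0,1)$ and zero elsewhere. Let $\varphi$ and $w$ be given by Theorem 1, and put $m=w\chi$. Then $g=\alpha w\chi+\beta f$. By Theorem 3, $P_jf\to1$ a.e. on $(0,1)$. Hence $P_{q(n)}g(u)$ is unbounded for almost every such $u$, and Lemma 1 applies. ■

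## CONCLUSIONS

Orthonormality and the multiresolution structure do not by themselves make a wavelet expansion, or the algorithm built on it, converge almost everywhere. Among decreasing doubling majorants of the scaling function, exactly the integrable ones guarantee convergence for all square integrable functions. Under the smoothness condition (16), every scaling function can be used. We have not determined the smallest admissible power of the logarithm in (16), nor whether the doubling condition can be removed from Theorem 2.

## APPENDIX

### A. ORTHOGONAL FUNCTIONS

**Lemma 7** *Let $N\ge1$ and let $D'\subset(0,\infty)$ be an open interval. There are disjoint finite sets $\Lambda_1,\dots,\Lambda_M\subset D'$ and sums*
$$t_\nu(x)=\operatorname{Re}\sum_{\lambda\in\Lambda_\nu}c_\lambda e(\lambda x)$$
*such that $|t_1+\dots+t_M|\le2^{-N}$ everywhere and*
$$\liminf_{T\to\infty}\frac1{2T}\Big|\Big\{|x|\le T:\ \max_j\Big|\sum_{\nu\le j}t_\nu(x)\Big|>N\Big\}\Big|>1-2^{-N}.$$

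**Proof.** Let $a$ be a large integer. Number the internal nodes of the complete binary tree of depth $a^3$ by $\nu=1,\dots,M$, so that each node comes after its left subtree and before its right subtree. For $y$ uniform on the torus $\mathbb T^M$, the signs $r_\nu=\operatorname{sign}\cos2\pi y_\nu$ are independent and symmetric.

Start a walk at the root. From the node $\nu$ it steps right if $r_\nu=1$ and left otherwise. It stops at a leaf, or as soon as the sum of the signs used reaches $\pm a^2$. Put $z_\nu(y)=r_\nu$ if the walk makes a step from $\nu$, and $z_\nu(y)=0$ otherwise. Then $|\sum_\nu z_\nu|\le a^2$.

The function $z_\nu$ is $r_\nu$ times a function of the coordinates of the proper ancestors of $\nu$. Every frequency $\mathbf k\in\mathbb Z^M$ of $z_\nu$ therefore has $k_\nu\ne0$, and has no nonzero coordinates except at $\nu$ and its ancestors. So the $z_\nu$ have disjoint spectra.

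By Kolmogorov's inequality, the walk reaches a leaf with probability at least $1-a^3/a^4$. In that case the nodes lying to the left of this leaf form an initial segment of the numbering. The visited nodes in this segment are exactly those where the walk stepped right. Consequently
$$\max_j\sum_{\nu\le j}z_\nu\ge(a^3-a^2)/2.$$

Add an independent uniform coordinate $y_0$ and consider the functions
$$2^{-N}a^{-2}\cos(2\pi y_0)\,z_\nu(y).$$
Their sum is bounded by $2^{-N}$. For large $a$, their largest partial sum exceeds $N$ in modulus with probability greater than $1-2^{-N}$. These two properties, and the disjointness of the spectra of the $z_\nu$, persist when all the $z_\nu$ are replaced by their product Fejér means of a sufficiently high common order. The set on which the largest partial sum exceeds $N$ is then open.

Finally, substitute $y_0=cx$ and $y=\mathbf vx$. Here $c\in D'$, and $\mathbf v\in\mathbb R^M$ is so small that all the frequencies $c+\mathbf k\cdot\mathbf v$ lie in $D'$. We choose $c,v_1,\dots,v_M$ linearly independent over the rationals. The frequencies are then distinct, and the Kronecker–Weyl theorem gives the stated density. ■

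**Lemma 8** *Let $s\ge1$ be an integer and let $F\in L^2$ vanish outside $[-2^s,2^s]$. Let $b_0=0,b_1,b_2,\dots$ be measurable functions with $\sum_j|b_j(\lambda)-b_{j-1}(\lambda)|\le B$ for a.e. $\lambda$. Put $T_j(y)=\int b_j(\lambda)F(\lambda)e(\lambda y)\,d\lambda$. Then, on any unit interval $I$,*
$$\big\|\sup_j|T_j|\big\|_{L^2(I)}\le(s+3)B\|F\|_2.$$

**Proof.** We may consider finitely many $j$ and assume $B\|F\|_1>0$. The numbers
$$v_j=\int|F|\sum_{i\le j}|b_i-b_{i-1}|$$
are non-decreasing and lie in $[0,B\|F\|_1]$. Group the indices according to the integer part of $2^sv_j/(B\|F\|_1)$. Within one group,
$$|T_j-T_{j'}|\le2^{-s}B\|F\|_1\le2B\|F\|_2.$$

Let $0=j_0\le j_1\le\dots\le j_{2^s}$ be the first indices of the groups, with the last one repeated if necessary. Each $T_{j_a}$ is a sum of increments $T_{j_{(c+1)2^r}}-T_{j_{c2^r}}$, with at most one increment for each $r=0,\dots,s$. For fixed $r$, Plancherel's theorem bounds the sum over $c$ of their squared $L^2$ norms by $B^2\|F\|_2^2$. Hence
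$$\big\|\max_a|T_{j_a}|\big\|_2\le(s+1)B\|F\|_2.$$
Adding the two bounds proves the lemma. ■

### B. HAMMERSTEIN SYSTEM

**Proof of Lemma 1.** The function $S(x)=\sum_k|\varphi(x-k)|^2$ is 1-periodic with integral one over a period. Hence $\sum_j2^{-j}S(2^ju)<\infty$ for a.e. $u$. At such a point,
$$\int|K_j(u,v)|^2dv=2^jS(2^ju)\le C(u)2^{2j}.$$
Write $q=q(n)$ and $\kappa_i=K_q(u,U_i)$. Since $f$ and $m^2f$ are bounded, both $\mathrm E|\kappa_i|^2$ and $\mathrm E|m(U_i)\kappa_i|^2$ are $O(2^{2q})$. Thus $\hat f_n(u)$ has mean $P_qf(u)$ and variance $O(2^{2q}/n)$.

Next,
$$\hat g_n(u)=\sum_{r\ge1}\frac{k_r}{n}\sum_{i=1}^nm(U_{i+1-r})\kappa_i+\frac1n\sum_{i=1}^nZ_{i+1}(\kappa_i-\mathrm E\kappa_i)+P_qf(u)\,\frac1n\sum_{i=1}^nZ_{i+1}.$$

The first term has mean $P_qg(u)$. For fixed $r$, its summands with indices $i$ and $i'$ are independent unless $|i-i'|\in\{0,r-1\}$. By Minkowski's inequality, its standard deviation is therefore $O(2^qn^{-1/2}\sum_r|k_r|)$.

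The second term has uncorrelated, centred summands, so its second moment is $O(2^{2q}/n)$. The third tends to zero in mean square whenever $P_qf(u)$ stays bounded. The lemma now follows from (4). ■
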